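# Meta Two-Sample Testing with Tiny Tasks: Near-Minimax Sample Sizes for Finite Task Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta two-sample testing uses related tasks to learn a kernel for a target task with little data. Its existing guarantee needs many samples from each related task. We ask what is possible when related tasks are plentiful, but each has only $n$ observations per distribution. Suppose that tasks come from an unknown mixture of at most $K$ pairs of distributions on a finite domain, each pair at total variation distance at least $\epsilon$. For every $n\ge2$, we show that the minimax target sample size, at constant level and power, is $K^{1/(2\lfloor n/2\rfloor)}/\epsilon^2$ up to a factor $O(\log K)$. The logarithm disappears for $n\in\{2,3\}$, and for every fixed $n$ when densities are bounded. The lower bound holds for all tests and any number of related tasks. The upper bound is attained by an MMD test with a learned kernel, and the size of the domain affects only the number of related tasks it needs. Matching the worst-case rate of a tester who knows the mixture requires $n=\Omega(\log K)$, and this order suffices.

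## 1 Introduction

A two-sample test decides whether two datasets could have come from one distribution. Tests based on the maximum mean discrepancy (MMD) [2] can adapt to complex data by learning their kernel [3, 4], but the learning uses up samples. Liu, Xu, Lu and Sutherland [1] proposed *meta two-sample testing* (M2ST), which moves much of this cost to $N$ related tasks. The analysis of their Meta-MKL algorithm [1, Theorem 6] has an error term decaying like $n^{-1/3}$, where $n$ is the sample size of one related task. This term does not improve with $N$, and they take $n$ to be much larger than the target sample size $m$.

If data are scarce for the target, however, they may be scarce for the related tasks too. We therefore ask how far $n$ can be reduced, and at what cost in $m$. We work in a setting favorable to meta-learning: there are at most $K$ distinct tasks, each separated by $\epsilon$ in total variation, and $N$ can be as large as we wish. The target is then typically an exact copy of many training tasks. For arbitrary distributions on finite domains and all $n\ge2$, we prove that the minimax target sample size satisfies

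$$
c\,\frac{K^{1/(2\lfloor n/2\rfloor)}}{\epsilon^2}\ \le\ m^*\ \le\ C\,\frac{K^{1/(2\lfloor n/2\rfloor)}\log K}{\epsilon^2}, \tag{1}
$$

with absolute constants $c,C>0$. One observation per distribution gives no finite bound. Two give the rate $\sqrt K/\epsilon^2$, a third does not improve it, and a fourth lowers the exponent to $1/4$. Related tasks are thus useful even when each is far too small to be tested.

The closest earlier results concern mixture models. Identifying an arbitrary $K$-component mixture requires groups of $2K-1$ observations [5], although fewer suffice under linear independence assumptions [6]. Our results apply far below this threshold. Diakonikolas and Kane [7] showed that moments of degree $2r$ confine $K$ hidden parameters to a set with an $\ell_2$ cover of size $\exp(\tilde O_r(K^{1/r}))$. Our first step, which extracts a subspace from a moment matrix, is theirs. A union bound over such a cover would lead to a target sample size of order $K^{1/r}$. We obtain its square root, under total variation separation, and prove that this exponent is optimal.

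In supervised meta-learning, Kong et al. [8] use moments of order $O(t)$ to learn mixtures of linear regressions, given sufficiently many training tasks of size $\tilde O(tK^{1/t})$. Aliakbarpour et al. [9] find the smallest task size from which a shared linear representation for halfspaces can be learned. These works give conditions under which the shared structure is learned. In our problem the mixture may remain unidentifiable, and (1) measures what this costs the target task. To our knowledge, no such trade-off was known for two-sample testing.

## 2 Preliminaries

Let $\mathcal X$ be a finite set with $q\ge2$ elements. A *task* is a pair $(P,Q)$ of distributions on $\mathcal X$. For a signed measure $\mu$, write $\mu(f)=\sum_x\mu(x)f(x)$. We group observations into pairs $Z_i=(X_i,Y_i)\sim P\otimes Q$, which lie in $\mathcal Z=\mathcal X^2$. All sample sizes count pairs. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

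**MMD tests.** Given a kernel $k$ and $b$ pairs, the statistic used in [1] is

$$
\widehat{\mathrm{MMD}}_u^2=\frac1{b(b-1)}\sum_{i\ne j}\big[k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j)\big].
$$

The *MMD test* rejects when the exact permutation $p$-value of this statistic is at most $0.05$.

**Kernel choice.** A kernel learner chooses $k$ from the related tasks and $m^{tr}$ target pairs. The MMD test is then run on $m^{te}$ further pairs, so it has level $0.05$ however $k$ was chosen. Our learner returns a kernel $k_f(x,y)=f(x)f(y)$. We call $f$ a *witness*, as in [4].

**Testing without related tasks.** Detecting $\mathrm{TV}(P,Q)\ge\epsilon$ takes $\Theta(q^{2/3}/\epsilon^{4/3}+\sqrt q/\epsilon^2)$ samples [10, 11]. Tests with a learned classifier attain this rate [12]. We want related tasks to remove the dependence on $q$.

## 3 Meta Two-Sample Testing with Tiny Tasks

Fix an integer $K\ge2$ and $0<\epsilon\le1/2$. Let $\mathfrak T(K,\epsilon)$ be the class of task distributions supported on at most $K$ tasks, each with $\mathrm{TV}(P,Q)\ge\epsilon$. Different tasks need not be separated from one another, and their weights are arbitrary. A task distribution is *$B$-bounded* if its tasks satisfy $P(x),Q(x)\le B/q$ for all $x$.

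**Definition 1 (Minimax target sample size).** Draw $N$ related tasks and one target task independently from $\tau$. A *meta-test* sees $n$ pairs from each related task (the meta-samples) and $m$ pairs from the target. It is *valid* if, for all fixed meta-samples and every target of the form $(P,P)$, it rejects with probability at most $0.05$. Its *power* under $\tau$ is its overall rejection probability.

Let $m^*=m^*(K,n,\epsilon)$ be the least $m$ with the following property: on every finite $\mathcal X$, for some $N$, there is a valid meta-test with power at least $0.9$ under all $\tau\in\mathfrak T(K,\epsilon)$. Define $m_B^*\le m^*$ in the same way, using only $B$-bounded $\tau$.

For $n\ge2$, put

$$
r=\min\{\lfloor n/2\rfloor,\lfloor\log_2K\rfloor\},\qquad \kappa=K^{1/(2r)}.
$$

**Meta-training.** Associate with each task the vector $v=(P\otimes Q)^{\otimes r}\in\mathbb R^{\mathcal Z^r}$. The matrix $M=\mathbb E_\tau[vv^\top]$ is the joint law of $2r$ pairs from one random task, so it can be estimated. Its range has dimension at most $K$ and contains the vector of every task in the mixture. This subspace is all that we learn from the related tasks.

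**Adaptation.** A *form of order $j$* is a symmetric function $T:\mathcal Z^j\to\mathbb R$ that is odd in each argument: replacing one argument $(x,y)$ by $(y,x)$ changes its sign. A *block* consists of $b$ target pairs. The *contraction* of $T$ with a block $Z_1,\dots,Z_b$ is the form

$$
T'=b^{-1/2}\sum_{i=1}^bT(Z_i,\cdot)
$$

of order $j-1$. For order two, this is how the cross-MMD test builds its witness [13]. We build a form of order $2r$ from the learned subspace, then contract it repeatedly until it yields a useful witness.

> **Algorithm 1: Kernel learning from tiny tasks**
>
> **Input:** meta-samples, the target's training split, $K$, and a block size $b$.
>
> 1. **Estimate** $M$, and let $W$ be the span of the leading $K$ eigenvectors (Lemma 6).
> 2. **Build** a form $T$ of order $2r$ from $W$ (Lemma 7).
> 3. **Contract** $T$ with every subset of at most $2r-1$ out of $400r$ blocks.
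> 4. **Extract** witnesses from each resulting form, giving a list $\mathcal L$ (Lemma 9).
> 5. **Run** the MMD test with each $k_f$, $f\in\mathcal L$, on each of $\lceil5000\log(200|\mathcal L|)\rceil$ new blocks.
> 6. **Return** the kernel that rejected most often.

When $r=1$, steps 3 and 4 can be replaced by the construction of a single witness (Lemma 10).

## 4 Theoretical Analysis

We begin with the limit on all meta-tests. Proofs are in Appendix A.

**Theorem 2 (Lower bound).** *If $n=1$, then $m^*=m_2^*=\infty$. If $n\ge2$, then*

$$
m^*\ \ge\ m_2^*\ \ge\ c\,\frac{\sqrt r\,\kappa+r\sqrt\kappa}{\epsilon^2}.
$$

*These bounds hold even if all tasks share a known uniform distribution $P$.*

The hard tasks are sign perturbations of the uniform distribution, as in Paninski's construction [10]. Their signs lie in an unknown coset of a linear code with $n$-wise independent coordinates [14]. All cosets give the same law to the meta-samples, so collecting more tasks reveals nothing about the coset.

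**Theorem 3 (Performance of Algorithm 1).** *There is an absolute constant $C_0$ for which the following holds. Let $n\ge2$. Set $b=\lceil C_0\kappa/\epsilon^2\rceil$ in parts (a) and (b), and $b=\lceil C_0B^2\kappa/\epsilon^2\rceil$ in part (c). Suppose $N\ge(qb)^{36r}$. Then the MMD test with the learned kernel and $m^{te}=b$ is valid, and it has power at least $0.9$:*

*(a) for every $\tau\in\mathfrak T(K,\epsilon)$, with $m^{tr}\le Cb\log K$;*

*(b) for every $\tau\in\mathfrak T(K,\epsilon)$ when $r=1$, with $m^{tr}\le Cb$;*

*(c) for every $B$-bounded $\tau\in\mathfrak T(K,\epsilon)$, with $m^{tr}\le Cbr$.*

Since $\kappa$ is within a factor of two of $K^{1/(2\lfloor n/2\rfloor)}$, the two theorems give (1). They also give

$$
m^*=\Theta\big(\sqrt K/\epsilon^2\big)\quad(n=2,3),\qquad
m_B^*=\Theta_{n,B}\big(K^{1/(2\lfloor n/2\rfloor)}/\epsilon^2\big)\quad(n\ge2,\ B\ge2).
$$

The main difficulty in (a) and (b) is that different tasks may put large mass on different points. A statistic with small variance on one task can then have very large variance on another. We handle this with a variant of Lewis's change of density [15], in which the reference measure also dominates the product of its own marginal with itself. For an odd form, large masses then increase the signal by the same factor as our bound on the noise, and the two cancel.

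**Corollary 4 (Matching an oracle).** *If $\tau$ is known, the worst-case target sample size over $\mathfrak T(K,\epsilon)$ and all finite domains is $\Theta(\epsilon^{-2}\log K)$. For every $a>0$, there are constants $C_a,c_a>0$ such that:*

- *if $n\ge\max\{2,a\log K\}$, then $m^*\le C_a\epsilon^{-2}\log K$;*
- *if $m^*\le a\epsilon^{-2}\log K$, then $n\ge c_a\log K$.*

In this model, therefore, the requirement $n\gg m$ can be replaced by $n\asymp\log K$, independently of $\epsilon$.

**Why we analyze power directly.** The guarantee in [1] concerns regret in the asymptotic power criterion

$$
J(P,Q;k)=\frac{(P-Q)(w)}{2\sqrt{\operatorname{Var}_Pw+\operatorname{Var}_Qw}},\qquad w=\sum_y(P-Q)(y)\,k(\cdot,y).
$$

Theorem 2 is not a lower bound on that regret, which cannot detect our examples. In every hard task, $P$ is uniform and $P-Q$ takes two values. Conditioning any $w$ on this binary sufficient statistic preserves both means and does not increase either variance. Hence the fixed kernel $\mathbf 1\{x=y\}$, whose witness is $P-Q$, maximizes $J$ on all the hard tasks at once. It has zero regret, yet its test is subject to Theorem 2.

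**Continuous domains.** On $\mathbb R^d$, take nested finite partitions that generate the Borel sets, refining slowly enough with $N$ to keep $N\ge(qb)^{36r}$. For each fixed $\tau\in\mathfrak T(K,\epsilon)$, martingale convergence shows that all its discretized tasks are eventually separated by $\epsilon/2$. Parts (a) and (b), applied with $\epsilon/2$, therefore hold on $\mathbb R^d$ once $N$ is large enough depending on $\tau$.

## 5 Conclusions

For mixtures of $K$ separated tasks, we have determined the exponent of $K$ in the target sample size for every size of the related tasks. Many tiny tasks can replace large ones, but a constant task size carries a polynomial cost that no algorithm avoids.

The logarithmic gap in (1) remains open for fixed $n\ge4$ and unbounded densities. We have not optimized $N$ or the constants, and we make no claim about running time. It would also be useful to know the trade-off when tasks are only approximately equal to one of $K$ prototypes.

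## References

[1] F. Liu, W. Xu, J. Lu, D. J. Sutherland. Meta two-sample testing: Learning kernels for testing with limited data. *NeurIPS*, 2021.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[3] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

[4] J. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. A witness two-sample test. *AISTATS*, 2022.

[5] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

[6] R. Vandermeulen, R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.

[7] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[8] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.

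[9] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[10] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[11] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[12] P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085.

[13] S. Shekhar, I. Kim, A. Ramdas. A permutation-free kernel two-sample test. *NeurIPS*, 2022.

[14] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

## A Proofs

### A.1 The lower bound

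We first turn any small family of $n$-wise independent signs into a hard problem, using the standard second-moment method.

**Lemma 5 (Hidden cosets).** *Let $\zeta\in\{\pm1\}^d$ be a random vector with at most $K_0$ possible values. Suppose $\mathbb E\prod_{j\in I}\zeta_j=0$ whenever $1\le|I|\le n$. If $L\ge1$ is an integer with $LK_0\le K$, then*

$$
\epsilon^2m_2^*\ge\max\Big\{\sqrt{d\log(1+L)/8},\ \log(1+L)/4\Big\}.
$$

*Proof.* Let $P$ be uniform on $\mathcal X=[d]\times\{\pm1\}^L$. For $l\in[L]$ and $\sigma\in\{\pm1\}^d$, set

$$
Q_{l,\sigma}(j,u)=P(j,u)(1+2\epsilon\sigma_ju_l).
$$

Then $\mathrm{TV}(P,Q_{l,\sigma})=\epsilon$ and $Q_{l,\sigma}\le2P$. For $\theta\in\{\pm1\}^d$, let $\tau_\theta$ be the law of $(P,Q_{l,\sigma})$ when $l$ is uniform and independent of $\zeta$, and $\sigma_j=\theta_j\zeta_j$. This is a $2$-bounded member of $\mathfrak T(K,\epsilon)$.

The probability of any outcome of $n$ pairs from one task is a polynomial of degree at most $n$ in $\sigma$. After reducing by $\sigma_j^2=1$, all its nonconstant monomials have mean zero. So the law of the meta-samples does not depend on $\theta$.

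Now draw $\theta$ uniformly. The target's $(l,\sigma)$ is then uniform and independent of the meta-samples. Let $\bar Q=\mathbb E\,Q_{l,\sigma}^{\otimes m}$. The average power of a valid meta-test is at most $0.05+\frac12\sqrt{\chi^2}$, where $\chi^2=\chi^2(\bar Q\,\|\,P^{\otimes m})$. With primes denoting an independent copy,

$$
\chi^2=\mathbb E\Big(1+4\epsilon^2\mathbf 1\{l=l'\}\frac{\langle\sigma,\sigma'\rangle}d\Big)^m-1
\le\frac{\cosh(4m\epsilon^2/d)^d-1}{L}.
$$

Power $0.9$ forces $\chi^2\ge1$, so $d\log\cosh(4m\epsilon^2/d)\ge\log(1+L)$. The result follows from $\log\cosh x\le\min\{x^2/2,x\}$ for $x\ge0$. ∎

**Proof of Theorem 2.** For $n=1$, take $\zeta=\pm(1,\dots,1)$ with a uniform sign, $L=1$, and $d$ arbitrarily large.

For any $n$, we may take $d=1$, a uniform sign $\zeta$, and $L=\lfloor K/2\rfloor$. This gives

$$
\epsilon^2m_2^*\ge(\log K)/8. \tag{2}
$$

Since $r\le\log_2K$, this proves the theorem when $\kappa<6$.

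Suppose $\kappa\ge6$. Then $K\ge36^r$, so $r=\lfloor n/2\rfloor$ and $n\le2r+1$. Take $L=2^{r-1}$, for which $\log(1+L)\ge r/2$.

Let $h_1,\dots,h_d\in\mathbb F_2^k$ be such that $\sum_{j\in I}h_j\ne0$ for every nonempty $I$ of even size at most $2r$. For uniform $(a_0,a)\in\mathbb F_2^{1+k}$, the signs $\zeta_j=(-1)^{a_0+\langle a,h_j\rangle}$ satisfy the hypothesis of Lemma 5 with $K_0=2^{k+1}$. Indeed, averaging over $a_0$ removes the odd products, and averaging over $a$ removes the even ones. We use two classical choices of the $h_j$.

*BCH vectors* [14]. Let $d$ be a power of two in $(\kappa^2/4,\kappa^2/2]$. Index the coordinates by $j\in\mathbb F_d$, and put $h_j=(j,j^3,\dots,j^{2r-1})$, viewed as a binary vector. Suppose the $h_j$ sum to zero over $I$. Squaring shows that all power sums of $I$ of degrees $1,\dots,2r$ vanish. If $2\le|I|\le2r$, this contradicts the invertibility of the Vandermonde matrix of the nonzero elements of $I$. Here $LK_0=(2d)^r\le K$, and Lemma 5 gives $\epsilon^2m_2^*\ge c\sqrt r\,\kappa$.

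*Gilbert–Varshamov vectors.* Let $d=\lfloor r\kappa/e\rfloor\ge2r$, and let $k$ be least with $2^k\ge(ed/(2r))^{2r}$. Choose each $h_j$ outside all sums of at most $2r-1$ earlier vectors. This is possible because there are fewer than $\sum_{i\le2r}\binom di\le2^k$ such sums. Here $LK_0\le2^{r+1}(\kappa/2)^{2r}\le K$, and Lemma 5 gives $\epsilon^2m_2^*\ge cr\sqrt\kappa$. ∎

### A.2 Meta-training

For the rest of the appendix, let

$$
\Lambda=10^8,\qquad C_0=128\Lambda^2,\qquad \delta=(qb)^{-8r}.
$$

Note that $K\le b^{2r}$. A task is *covered* by a subspace $W$ if its vector $v$ satisfies $\|v-w\|_1\le\delta$ for some $w\in W$.

**Lemma 6 (Learning the subspace).** *From $N\ge(qb)^{36r}$ related tasks, one can compute a subspace $W$ of dimension at most $K$ that covers the target with probability at least $0.99$.*

*Proof.* For each related task, let $\mathbf z$ be its first $r$ pairs and $\mathbf z'$ its next $r$ pairs. Let $\hat M$ be the symmetrized average of the matrices $e_{\mathbf z}e_{\mathbf z'}^\top$. It is unbiased for $M$, and $\mathbb E\|\hat M-M\|_F^2\le1/N$.

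Let $W$ be spanned by eigenvectors for the $\min\{K,q^{2r}\}$ largest eigenvalues of $\hat M$, and let $E$ be the orthogonal projector onto $W$. Let $E_*$ be an orthogonal projector of the same rank whose range contains that of $M$. Since $\langle\hat M,E_*-E\rangle\le0$,

$$
\mathbb E_\tau\|v-Ev\|_2^2=\langle M,E_*-E\rangle\le\sqrt{2K}\,\|M-\hat M\|_F.
$$

Averaging over the meta-samples gives $\mathbb E\|v-Ev\|_1^2\le q^{2r}\sqrt{2K/N}\le\delta^2/100$. Apply Markov's inequality. ∎

From now on, fix $W$ and a covered task with $\mathrm{TV}(P,Q)\ge\epsilon$, and write $\Delta=P-Q$. Define a measure $\lambda$ on $\mathcal X$ by

$$
\lambda=P+Q\ \text{ in cases (a) and (b)},\qquad \lambda\equiv B/q\ \text{ in case (c)}.
$$

Thus $P,Q\le\lambda$. The algorithm knows $\lambda$ only in case (c). For a tuple $\omega$ of points, $\lambda(\omega)$ denotes the product of their masses, and $\|\cdot\|$ is the $L^2$ norm for this product measure.

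For a form $T$ of order $j$, let $T[l]$ be the function obtained by averaging $l$ of its arguments independently under $P\otimes Q$. Define

$$
s_0(T)=\sqrt{1+\|T\|^2},\qquad s_l(T)=b^{l/2}\|T[l]\|\quad(1\le l\le j).
$$

**Lemma 7 (A form with a large mean).** *There is a form $T$ of order $2r$, depending only on $W$ and the case, such that $s_{2r}(T)>\Lambda^{2r}s_0(T)$. In cases (a) and (b), $|T|\le3K$ everywhere. If $r=1$, then $T$ is positive semidefinite.*

*Proof.* Put $D=\frac12(P\otimes Q-Q\otimes P)$ and $a=D^{\otimes r}$. Taking the odd part in each argument is an $\ell_1$ contraction of $\mathbb R^{\mathcal Z^r}$ that maps $v$ to $a$. Let $U$ be the image of $W$, enlarged to a line if it is zero. Then $1\le\dim U\le K$, and $a$ is within $\delta$ of $U$ in $\ell_1$.

Let $u$ be the uniform distribution on $\mathcal Z^r$. For a probability vector $\nu\ge u/3$, use the Hilbert norm $|w|_\nu^2=\sum_{\mathbf z}w(\mathbf z)^2/\nu(\mathbf z)$. Take an orthonormal basis $(w_i)$ of $U$ for this norm, and define

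$$
\Pi_\nu(\mathbf z,\mathbf z')=\sum_i\frac{w_i(\mathbf z)w_i(\mathbf z')}{\nu(\mathbf z)\nu(\mathbf z')}.
$$

This kernel does not depend on the basis and is continuous in $\nu$. It satisfies

$$
\sum_{\mathbf z'}\Pi_\nu(\mathbf z,\mathbf z')^2\nu(\mathbf z')=\Pi_\nu(\mathbf z,\mathbf z),\qquad
\sum_{\mathbf z}\Pi_\nu(\mathbf z,\mathbf z)\nu(\mathbf z)=\dim U. \tag{3}
$$

Obtain $T$ from $\Pi_\nu$ by taking the odd part in each of its $2r$ arguments and then symmetrizing. These operations increase neither $\|\cdot\|$ nor the supremum norm. They preserve the integral against $D^{\otimes2r}$, and for $r=1$ they preserve positive semidefiniteness. Since $T$ is odd in each argument,

$$
T[2r]=\sum_i\langle w_i,a\rangle_\nu^2\ge|a|_\nu^2-3q^{2r}\delta^2. \tag{4}
$$

*The signal.* Choose a set $S$ with $Q(S)-P(S)=t\ge\epsilon$, and put $g=\mathbf 1_S-\frac12(P(S)+Q(S))$. Then $|g|\le1$ and $Q(g)=-P(g)=t/2$. For every $x$, it follows that

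$$
\sum_y|D(x,y)|\ge\sum_yD(x,y)g(y)=\frac t4(P+Q)(x).
$$

Write $\mathbf z=(\mathbf x,\mathbf y)$ with $\mathbf x,\mathbf y\in\mathcal X^r$, and let $\nu_1$ be the $\mathbf x$-marginal of $\nu$. Cauchy–Schwarz over $\mathbf y$ gives

$$
|a|_\nu^2\ge\sum_{\mathbf x}\frac{\big(\sum_{\mathbf y}|a(\mathbf x,\mathbf y)|\big)^2}{\nu_1(\mathbf x)}\ge(\epsilon/4)^{2r}\rho,
\qquad
\rho:=\sum_{\mathbf x}\frac{(P+Q)^{\otimes r}(\mathbf x)^2}{\nu_1(\mathbf x)}\ge1.
$$

Since $3q^{2r}\delta^2\le\frac12b^{-r}\le\frac12(\epsilon/4)^{2r}$, inequality (4) yields

$$
s_{2r}(T)\ge\tfrac12(b\epsilon^2/16)^r\rho. \tag{5}
$$

*The noise in cases (a) and (b).* Consider the map that sends $\nu$ to the vector

$$
\frac13\left(\frac{\Pi_\nu(\mathbf z,\mathbf z)\nu(\mathbf z)}{\dim U}+\nu_1(\mathbf x)\nu_1(\mathbf y)+u(\mathbf z)\right).
$$

By (3), it maps the compact convex set of probability vectors $\nu\ge u/3$ continuously into itself. By Brouwer's theorem it has a fixed point, which we take as $\nu$. This choice depends only on $U$, and it ensures

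$$
\Pi_\nu(\mathbf z,\mathbf z)\le3K,\qquad \nu\ge\tfrac13\nu_1\otimes\nu_1.
$$

As $\Pi_\nu$ is positive semidefinite, the first inequality gives $|T|\le3K$.

Let $h(\mathbf z)=\lambda(\mathbf z)/\nu(\mathbf z)$. Using $2h(\mathbf z)h(\mathbf z')\le h(\mathbf z)^2+h(\mathbf z')^2$ and then (3), we get

$$
\|\Pi_\nu\|^2\le\sum_{\mathbf z}h(\mathbf z)^2\nu(\mathbf z)\Pi_\nu(\mathbf z,\mathbf z)
\le3K\sum_{\mathbf z}\frac{\lambda(\mathbf z)^2}{\nu(\mathbf z)}\le9K\rho^2.
$$

Thus $s_0(T)\le\sqrt{10K}\,\rho$. The factor $\rho$ cancels against (5), leaving

$$
\frac{s_{2r}(T)}{s_0(T)}\ge\frac{(8\Lambda^2\kappa)^r}{7\sqrt K}>\Lambda^{2r}.
$$

*The noise in case (c).* Take $\nu=u$. By (3), $\|\Pi_u\|^2=B^{4r}\dim U$, so $s_0(T)\le\sqrt{2K}B^{2r}$. The factor $B^2$ in $b$, together with (5), gives the same conclusion. ∎

### A.3 Adaptation

A large mean does not by itself give power, because it could come from events too rare to appear in the sample. The next two lemmas deal with this. Call a form *promising* if $s_l>\Lambda^ls_0$ for some $l\ge1$, and *ready* if $s_1\ge\Lambda s_0/10$. The form in Lemma 7 is promising.

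**Lemma 8 (Contraction).** *With probability at least $0.99$, step 3 of Algorithm 1 produces a ready form.*

*Proof.* Let $T$ be any form that is promising but not ready, and abbreviate $s_i=s_i(T)$. Let $l\ge1$ be least with $s_l>\Lambda^ls_0$. Then $l\ge2$ and $s_{l-1}<s_l/\Lambda$.

Contract $T$ with a fresh block to get $T'$. Independence and $P\otimes Q\le\lambda\otimes\lambda$ give

$$
\mathbb E\,s_0(T')^2\le s_0^2+s_1^2\le\Lambda^2s_0^2/50.
$$

So $s_0(T')\le\Lambda s_0/2$ except with probability at most $0.08$.

The random function $b^{(l-1)/2}T'[l-1]$ has mean $b^{l/2}T[l]$, whose norm is $s_l$. Its expected squared distance from that mean is at most $s_{l-1}^2$. So $s_{l-1}(T')\ge s_l/2$ except with probability at most $4/\Lambda^2$. When both events hold,

$$
s_{l-1}(T')\ge s_l/2>\Lambda^ls_0/2\ge\Lambda^{l-1}s_0(T').
$$

Hence $T'$ is promising with probability at least $1/2$.

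For the analysis, start from the form of Lemma 7 and go through the blocks in order. Keep a contraction if it is promising, discard it otherwise, and stop at a ready form. A promising form of order one is ready, so at most $2r-1$ contractions are kept. The expected number of blocks examined is therefore at most $4r$. By Markov's inequality, $400r$ blocks suffice with probability at least $0.99$. Step 3 lists every form at which this process could stop. ∎

Call a witness $f$ *good* if

$$
b\,\Delta(f)^2>\Lambda\,\lambda(f^2).
$$

**Lemma 9 (Extracting witnesses).** *Let $T'$ be a form from step 3. Without knowing the task, one can construct:*

- *in case (a), at most $K^5+1$ witnesses, one of which is good if $T'$ is ready;*
- *in case (c), one random witness, which is good with probability at least $0.98$ if $T'$ is ready.*

*Proof.* Let $j$ be the order of $T'$. Fixing all its $2j$ coordinates except the first to a value $\omega\in\mathcal X^{2j-1}$ gives a function $f_\omega$ on $\mathcal X$. An odd function has mean zero under $Q\otimes Q$, so

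$$
T'[1](\mathbf z)=\sum_yQ(y)\,\Delta(f_{(y,\mathbf z)}). \tag{6}
$$

If $T'$ is ready, Jensen's inequality and $Q\le\lambda$ now give

$$
b\sum_\omega\lambda(\omega)\Delta(f_\omega)^2\ \ge\ s_1(T')^2\ \ge\ 10^6\Lambda\Big(1+\sum_\omega\lambda(\omega)\lambda(f_\omega^2)\Big). \tag{7}
$$

*Case (c).* Here $\lambda$ is known. Take $f=\sum_\omega\sqrt{\lambda(\omega)}\,G_\omega f_\omega$, with independent standard Gaussians $G_\omega$. Then $\Delta(f)$ is a centered Gaussian, with variance $\sigma^2$ say. By (7), $\sigma>0$ and $\mathbb E[\Lambda\lambda(f^2)]\le10^{-6}b\sigma^2$. Each of the events $\Delta(f)^2\le10^{-4}\sigma^2$ and $\Lambda\lambda(f^2)>10^{-4}b\sigma^2$ has probability at most $0.01$. Outside them, $f$ is good.

*Case (a).* Define

$$
F_\omega=\lambda(\omega)\big[b\Delta(f_\omega)^2-\Lambda\lambda(f_\omega^2)\big].
$$

By (7), the uniform average of the $F_\omega$ is at least $q^{-4r}$. Because $2j+1\le5r$, we can write $F_\omega=\langle\Phi_\omega,v^{\otimes5}\rangle$ for the following function on $\mathcal Z^{5r}$:

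$$
\Phi_\omega=\prod_{i=1}^{2j-1}\big(\mathbf 1\{x_i=\omega_i\}+\mathbf 1\{y_i=\omega_i\}\big)\cdot
\Big[b\,d_{2j}d_{2j+1}-\Lambda\big(f_\omega(x_{2j})^2+f_\omega(y_{2j})^2\big)\Big],
$$

where $d_i=f_\omega(x_i)-f_\omega(y_i)$. These functions are known to the algorithm.

Regard the $\Phi_\omega$ as linear functionals on $W^{\otimes5}$, which has dimension at most $K^5$. By Carathéodory's theorem, their uniform average agrees on this space with a convex combination $\sum_{\omega\in\Omega}p_\omega\Phi_\omega$, where $|\Omega|\le K^5+1$. Output $\{f_\omega:\omega\in\Omega\}$.

It remains to account for the distance from $v$ to $W$. Choose $w\in W$ with $\|v-w\|_1\le\delta$. Then $\|v^{\otimes5}-w^{\otimes5}\|_1\le(1+\delta)^5-1\le31\delta$. Each contraction multiplies the supremum norm by at most $\sqrt b$, so $|T'|\le3Kb^r$. Consequently

$$
|\Phi_\omega|\le2^{4r-1}(4b+2\Lambda)\cdot9K^2b^{2r}\le27\cdot16^rb^{7r}.
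$$

Replacing $v$ by $w$ in both averages shows that

$$
\sum_{\omega\in\Omega}p_\omega F_\omega\ge q^{-4r}-62\cdot27\cdot16^rb^{7r}\delta>0.
$$

Thus $F_\omega>0$ for some $\omega\in\Omega$, and this $f_\omega$ is good. ∎

**Lemma 10 (One witness when $r=1$).** *In case (b), let $\phi$ be the contraction of $T$ with one block. Using a second block, put $f(x)=b^{-1}\sum_{i=1}^b\phi(x,Y_i)$. Then $f$ is good with probability at least $0.99$.*

*Proof.* Abbreviate $s_i=s_i(T)$. Write $T(z,z')=\langle\psi(z),\psi(z')\rangle$, and set $\mu=\mathbb E\psi(Z)$ and $G=\sum_z\lambda(z)\psi(z)\psi(z)^\top$. Then

$$
\|T[1]\|^2=\mu^\top G\mu\le|\mu|^2\|G\|_F=T[2]\,\|T\|.
$$

Hence $s_1^2\le s_0s_2\le s_2^2/\Lambda^2$. The variable $\sqrt b\,\phi[1]$ has mean $s_2$ and variance at most $s_1^2$. Also, $\mathbb E\|\phi\|^2\le s_0^2+s_1^2\le2s_2^2/\Lambda^2$.

Given $\phi$, identity (6) shows that $\sqrt b\,\Delta(f)$ has mean $\sqrt b\,\phi[1]$. Its conditional variance is at most $2\|\phi\|^2$, because $|\Delta|\le\lambda$ and $\lambda$ has mass two. By Jensen's inequality, $\mathbb E[\lambda(f^2)\mid\phi]\le\|\phi\|^2$.

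Overall, $\sqrt b\,\Delta(f)$ has mean $s_2$ and variance at most $5s_2^2/\Lambda^2$. So $b\Delta(f)^2>s_2^2/4\ge\Lambda\lambda(f^2)$ except with probability at most $20/\Lambda^2+8/\Lambda$. ∎

**Lemma 11 (Good witnesses give power).** *If $f$ is good, the MMD test with kernel $k_f$ rejects on a fresh block with probability at least $0.99$.*

*Proof.* Put $d_i=f(X_i)-f(Y_i)$, $S=\sum_id_i$, and $V=\sum_i(f(X_i)^2+f(Y_i)^2)$. The test statistic is proportional to $R=S^2-\sum_id_i^2\ge S^2-2V$.

Under a uniform permutation $\pi$ of the pooled sample, exchanging the entries of one pair preserves the law and flips the sign of $d_i^\pi$. Therefore $\mathbb E_\pi(S^\pi)^2=\mathbb E_\pi\sum_i(d_i^\pi)^2\le2V$. Since $R^\pi\le(S^\pi)^2$, the $p$-value is at most $2V/R$ whenever $R>0$.

Let $\eta=b\Delta(f)=\mathbb ES$. Both $\operatorname{Var}S$ and $\mathbb EV$ are at most $2b\lambda(f^2)<2\eta^2/\Lambda$. Except with probability at most $408/\Lambda$, we therefore have $|S|\ge|\eta|/2$ and $V\le\eta^2/200$. On this event $R\ge0.24\eta^2$, and the $p$-value is at most $1/24$. ∎

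### A.4 Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Validity follows from data splitting. For power, Lemma 6 shows that the target is covered except with probability at most $0.01$. Given coverage, Lemmas 7–10 show that $\mathcal L$ contains a good witness except with probability at most $0.03$. By Lemma 11, that witness has power at least $0.99$.

By Hoeffding's inequality and a union bound, step 5 estimates the power of every listed kernel to within $0.01$, except with probability at most $0.01$. The selected kernel then has power at least $0.97$ on the test split. The total failure probability is at most $0.08$.

The list has size at most $2^{400r}(K^5+1)$ in case (a), one in case (b), and at most $2^{400r}$ in case (c). Since $m^{tr}=O(b(r+\log|\mathcal L|))$ and $r\le\log_2K$, the sample bounds follow. ∎

**Proof of Corollary 4.** If $\tau$ is known, choose for each task a set attaining its total variation distance. Reject if the two empirical frequencies of any of these sets differ by more than $\epsilon/2$. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log K)$ pairs suffice. The construction giving (2) has the same $\tau_\theta$ for every $\theta$, so that lower bound also holds when $\tau$ is known.

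If $n\ge\max\{2,a\log K\}$, then $\kappa\le\max\{2,e^{3/(2a)}\}$, and Theorem 3(a) gives the first claim.

Conversely, suppose $m^*\le a\epsilon^{-2}\log K$. Then $n\ge2$. With $t=(\log K)/r$, the term $r\sqrt\kappa$ in Theorem 2 gives $ce^{t/4}\le at$. This bounds $t$ in terms of $a$ alone, so $n\ge2r\ge c_a\log K$. ∎
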